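\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\somap}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wl}{\underline{w}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Controllability of Positive Wall Shear Stress Profiles\\
for Plane Navier--Stokes Flow at High Reynolds Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of designing a plane channel in which a steady Navier--Stokes flow has a prescribed wall shear stress, measured by the wall vorticity. We prove that every bounded Lipschitz profile with positive infimum is attained exactly, for any given positive flux and all sufficiently small viscosities $\nu$. The channel is infinite and symmetric, its walls are graphs, and there is no backflow. The profile need not be close to a constant, yet the walls flatten as $\nu\to0$. If the profile is constant outside a bounded interval, they converge in $C^1$ to the walls of the corresponding Poiseuille flow. If it is periodic, their $L^2$-distance from straight lines over a period is $O(\nu^{1/3})$. Uniqueness and dynamical stability of the flows are not addressed.
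\end{abstract}

\section{Introduction}
We ask which wall shear stress profiles can be produced in a steady plane flow by choosing the shape of the walls. Leith\"auser, Pinnau and Fe{\ss}ler \cite{LPF} raised this question for Stokes flow, with the design of polymer distributors in mind. They linearized the map from the shape to the wall shear stress at a domain where the stress does not vanish, and proved that the derivative has dense range modulo a finite dimensional space. They took this as evidence that the nonlinear map has a large range. Here we treat the nonlinear problem for the Navier--Stokes equations, in an infinite symmetric channel with given flux. We show that every bounded Lipschitz profile with positive infimum is attained exactly once the viscosity is small enough.

Small viscosity is the regime in which the design of unseparated ducts is delicate. The classical approach to it goes through reduced models. One prescribes the wall velocity of a potential flow \cite{Stanitz}, or the wall shear in the boundary layer equations \cite{KC}. The formal asymptotics of Smith \cite{Smith} predict that wall displacements of order $\nu^{1/3}$ already change the wall shear of a channel flow at leading order. One therefore expects a linearization in the shape to be useful only on a neighborhood which shrinks with $\nu$. Our result concerns the full equations and changes of the wall shear of any size. For periodic profiles we also bound the required displacement by $C\nu^{1/3}$ in $L^2$.

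Approximate controllability by the shape of the domain was proved for a linearized Laplace problem by Chenais and Zuazua \cite{CZ}. The range of a nonlinear potential flow operator is studied in \cite{LF}, and Richardson \cite{Rich} determined an obstacle in Stokes flow whose wall vorticity has constant modulus. Numerical design methods for viscous flow can be found in \cite{LPF2} and, in stream function coordinates, in \cite{BP}. Constructions of steady no-slip flows at small viscosity such as \cite{GI,GZ,GY} start from an approximate solution in a fixed domain and estimate the remainder. We know of no earlier existence theorem for Navier--Stokes flow at high Reynolds number with an arbitrarily prescribed positive wall shear stress.

Our proof needs no approximate solution. Prescribing the wall shear stress gives the vorticity a Dirichlet condition, and hence a maximum principle at every viscosity. In von Mises variables the streamlines, including the wall, minimize a convex functional, and the no-slip condition holds automatically. We truncate this functional, as Shiffman \cite{Shiff} did for subsonic flow, and remove the truncation by two estimates. The first shows that strong convection makes the vorticity vary slowly along streamlines, even if the coefficients are only measurable. It uses the methods of De Giorgi and Moser \cite{Moser}; related estimates for elliptic regularizations of parabolic equations are due to Audrito \cite{Aud}. The second turns slow variation of the vorticity into flatness of the streamlines. It is a partial Schauder estimate in the spirit of \cite{DK}, for a degenerate operator of the kind that appears in the quotient estimates of \cite{GI,GZ}.

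Section \ref{sec:setup} fixes the admissible shapes. In Section \ref{sec:ns} we define the shape operator, solve the truncated problem, derive the two estimates and prove exact controllability. Section \ref{sec:size} bounds the deformation, and Section \ref{sec:concl} concludes. Appendix \ref{app:growth} proves a growth lemma and Appendix \ref{app:classical} lists the known results that we use. The main results are Theorem \ref{thm:main} and Theorem \ref{thm:size}.

\section{Geometric Setup}\label{sec:setup}
For a positive function $H\in C^1(\R)$ let
\[
 \Omega_H:=\{(x,y)\in\R^2;\ |y|<H(x)\},\qquad \Gamma_H^\pm:=\{y=\pm H(x)\}.
\]
The set of admissible shapes is
\[
 \mathcal D:=\{\Omega_H;\ H,\ 1/H \text{ and } H' \text{ are bounded}\}.
\]
Each $\Omega_H$ arises from a straight reference channel by a normal displacement of the walls. Pulling a function on $\Gamma_H^+$ back by this displacement, as in \cite{LPF}, means regarding it as a function of $x$.

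Steady flows at high Reynolds number need not be unique, so we allow shape operators to be set-valued.

\begin{definition}[Exact Controllability]
Let $\somap$ assign a set of functions on $\R$ to each $\Omega_H\in\mathcal D$. A profile $\sigma$ is \emph{reachable} if $\sigma\in\somap(\Omega_H)$ for some $\Omega_H\in\mathcal D$. The operator is \emph{exactly controllable} to a class of profiles if each of them is reachable.
\end{definition}

\section{Navier--Stokes Flow}\label{sec:ns}

\subsection{Definition of the Shape Operator and Problem Statement}
Let a viscosity $\nu>0$ and a flux $Q>0$ be given. A \emph{symmetric flow} in $\Omega_H$ is a stream function $\Psi\in C^2(\bar\Omega_H)\cap C^\infty(\Omega_H)$, odd in $y$, which together with its vorticity $\omega$ and its velocity $\uu=(\partial_2\Psi,-\partial_1\Psi)$ solves
\begin{equation}\label{eq:ns}
\begin{aligned}
 \Delta\Psi&=-\omega &&\text{in }\Omega_H,\\
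 \nu\Delta\omega&=\uu\cdot\nabla\omega &&\text{in }\Omega_H,\\
 \Psi&=\pm Q/2,\quad \partial_{\mathbf n}\Psi=0 \qquad&&\text{on }\Gamma_H^\pm .
\end{aligned}
\end{equation}
The shape operator is
\[
 \somap_{\nu,Q}(\Omega_H):=\{x\mapsto\omega(x,H(x));\ \Psi \text{ is a symmetric flow in }\Omega_H\}.
\]

\begin{remark}
Since $\Omega_H$ is simply connected, there is a pressure $p$ with $\uu\cdot\nabla\uu-\nu\Delta\uu+\nabla p=0$. Moreover $\Div\uu=0$, and $\uu=0$ on the walls. Following \cite{LPF}, we call the wall vorticity $\sigma$ the wall shear stress. The physical stress in a fluid of unit density is $\nu\sigma$.
\end{remark}

\begin{theorem}\label{thm:main}
For $0<\sigma_-\le\sigma_+$ there are constants $R_0,C\ge1$ and $\gamma\in(0,1)$ with the following property. Let $\sigma:\R\to[\sigma_-,\sigma_+]$ be Lipschitz with $|\sigma'|\le L$, where $L>0$, and suppose that
\begin{equation}\label{eq:R}
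 R:=\min\big\{(Q/\nu)^{1/2},\ (\nu L^2)^{-1/6}\big\}\ge R_0 .
\end{equation}
Then there are a channel $\Omega_H\in\mathcal D$ with $H\in C^{1,\gamma}(\R)$ and a symmetric flow in $\Omega_H$ such that
\[
 \omega(x,H(x))=\sigma(x)\qquad\text{for all }x\in\R .
\]
They satisfy
\[
 C^{-1}\sqrt Q\le H\le C\sqrt Q,\qquad |H'|\le CR^{-\gamma},
\]
and in $\Omega_H$ we have $|\omega|\le\sigma_+$, $u_1>0$ and $|u_2|\le CR^{-\gamma}u_1$. If $\sigma$ is periodic, then $H$ and $\Psi$ can be chosen with the same period. If $\sigma\in C^\infty(\R)$, then $H\in C^\infty(\R)$ and $\Psi\in C^\infty(\bar\Omega_H)$.
\end{theorem}

\begin{remark}
For fixed $\sigma$ and $Q$, condition \eqref{eq:R} holds for all small $\nu$, whatever the ratio $\sigma_+/\sigma_-$. It asks that the Reynolds number $Q/\nu$ be large and that $\sigma$ change little over the viscous length $\sqrt\nu$. Thus at large Reynolds number $\somap_{\nu,Q}$ is exactly controllable to all profiles with values in $[\sigma_-,\sigma_+]$ and slope at most $R_0^{-3}\nu^{-1/2}$.
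\end{remark}

Throughout this section, constants depend only on $\sigma_\pm$.

\subsection{Existence for a Truncated Problem}
We divide all lengths by $\sqrt\nu$ and the stream function by $\nu$. This leaves the values of the vorticity unchanged. In the new units
\[
 \nu=1,\qquad Q=T^2,\qquad 1\le R\le T,\qquad |\sigma'|\le R^{-3}.
\]
Until the proof of Theorem \ref{thm:main} we assume that $\sigma$ has a period $\ell$. The estimates of Lemmas \ref{lem:vort} and \ref{lem:stream} will not depend on $\ell$ or $T$.

We work in the lower half of the channel with $\psi:=\Psi+T^2/2$ and $w:=-\omega$. Then $\psi=0$ and $w=\sigma$ on the wall, while $\psi=T^2/2$ and $w=0$ on the axis. Suppose that the streamline $\psi=t^2/2$ is a graph $y=Y(x,t)$ with $Y_t>0$, where $(x,t)\in S:=\R\times(0,T)$. From now on $\Delta$, $\uu\cdot\nabla$, $\partial_1$ and $\partial_2$ refer to the physical variables. Otherwise $\nabla$, $\Div$ and the subscripts $x,t$ refer to $S$. For $p_2>0$ put
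\[
 \Phi_0(p):=\frac{1+p_1^2}{2p_2},\qquad
 A_0(p):=\begin{pmatrix}p_2&-p_1\\-p_1&(1+p_1^2)/p_2\end{pmatrix}=p_2^2\,\Phi_0''(p).
\]
The matrix $A_0$ is positive definite. Since $\partial_2=Y_t^{-1}\partial_t$ and $\partial_1=\partial_x-Y_x\partial_2$, we have
\begin{align}
 \uu&=\frac{t}{Y_t}\,(1,Y_x),\label{eq:u}\\
 t\,\Delta\psi&=\tfrac12(|\uu|^2)_t-t\,(u_2)_x=-\Div\big(t^2\Phi_0'(\nabla Y)\big),\label{eq:lap}\\
 Y_t\,(\Delta w-\uu\cdot\nabla w)&=\Div\big(A_0(\nabla Y)\nabla w\big)-t\,w_x.\label{eq:conv}
\end{align}
By \eqref{eq:u}, the no-slip condition holds as soon as $Y_x$ and $1/Y_t$ are bounded.

We truncate these equations in two ways. First, let $\wl(t):=\sigma_-(1-\sqrt{t/T})$. For a function $0\le w\le\sigma_+$ define
\begin{equation}\label{eq:m}
 m(x,t):=\frac2{t^2}\int_0^t\max\{w(x,\tau),\wl(\tau)\}\,\tau\,d\tau .
\end{equation}
Then $\sigma_-/5\le m\le\sigma_+$, and $m\ge\wl$ because $\wl$ decreases.

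Second, let $K\subset\{p_2>0\}$ be a closed disc, centered on the $p_2$-axis, whose interior contains $(0,s^{-1/2})$ for all $s\in[\sigma_-/5,\sigma_+]$. Let $A$ be the composition of $A_0$ with the projection onto $K$. Choose a smooth function $\Phi$ on $\R^2$, even in $p_1$, and a constant $\Lambda$ such that
\[
 \Phi=\Phi_0\ \text{ on }K,\qquad \Lambda^{-1}\le\Phi''\le\Lambda,\qquad \Lambda^{-1}\le A\le\Lambda .
\]
For instance, take $\Phi=\chi\Phi_0+N\phi$ with $N$ large and $\chi,\phi$ radial about the center of $K$. Here $\chi\in C_c^\infty(\{p_2>0\})$ equals $1$ near $K$. The function $\phi$ is smooth and convex and vanishes on $K$, and its Hessian is bounded and uniformly positive outside each neighborhood of $K$.

The truncated problem is to find $\ell$-periodic functions $Y$ and $w$ with
\begin{align}
 &\Div(t^2F)=0,\quad F:=\Phi'(\nabla Y)+\tfrac12m\,e_2, &&Y(\cdot,T)=0,\label{eq:Y}\\
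 &t\,w_x=\Div\big(A(\nabla Y)\nabla w\big), &&w(\cdot,0)=\sigma,\quad w(\cdot,T)=0.\label{eq:w}
\end{align}
Equation \eqref{eq:w} is understood in $H^1$. In \eqref{eq:Y}, the solution and the test functions belong to the space $\mathcal H$ of periodic functions which vanish at $t=T$ and satisfy $t\nabla Y\in L^2$ on a period. No condition is imposed at $t=0$. By Hardy's inequality \eqref{eq:hardy}, $\mathcal H$ is a Hilbert space.

\begin{lemma}\label{lem:exist}
Problem \eqref{eq:m}--\eqref{eq:w} has a solution with $0\le w\le\sigma_+$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of periodic $L^2$-functions with values in $[0,\sigma_+]$. Given $w\in\mathcal K$, define $m$ by \eqref{eq:m}. The uniformly convex functional $\int t^2(\Phi(\nabla Y)+mY_t/2)$ has a unique minimizer $Y\in\mathcal H$, which solves \eqref{eq:Y}. The operator $t\partial_x$ is skew on periodic functions, so the Lax--Milgram lemma gives a unique solution $\tilde w$ of \eqref{eq:w}. Its $H^1$-norm is bounded independently of $w$. Testing with $(\tilde w-\sigma_+)_+$ and $(-\tilde w)_+$ shows that $\tilde w\in\mathcal K$.

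If $w_n\to w$ in $\mathcal K$, then $tm_n\to tm$ in $L^2$ by \eqref{eq:hardy}, and $Y_n\to Y$ in $\mathcal H$ by uniform convexity. Hence the bounded matrices $A(\nabla Y_n)$ converge in measure, and $\tilde w_n\to\tilde w$ in $H^1$. The map $w\mapsto\tilde w$ is therefore continuous and compact, and Schauder's theorem provides a fixed point.
\end{proof}

We extend $Y$ and $w$ oddly, and $m$ evenly, across $t=T$. Since $\Phi$ is even in $p_1$, the two differential equations then hold on $\R\times(0,2T)$, with the factor $t$ replaced by
\[
 b(t):=\min\{t,2T-t\}.
\]
Points of the axis can thus be treated as interior points.

\subsection{Regularity of the Vorticity}
The next lemma uses nothing about the matrix $A(\nabla Y)$ except its ellipticity.

\begin{lemma}\label{lem:vort}
There is $\beta\in(0,1)$ with the following property. Let $1\le R\le T$, and let $w$ solve \eqref{eq:w} with $\sigma$ replaced by a periodic function $g$ with $|g|\le\sigma_+$ and $|g'|\le R^{-3}$. Then
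\begin{equation}\label{eq:holder}
 |w(x,t)-w(x_0,t_0)|\le C\left(\frac{|x-x_0|^{1/3}+|t-t_0|}{R+t_0}\right)^{\beta}
 \qquad\text{on }\bar S .
\end{equation}
\end{lemma}
\begin{proof}
We have $|w|\le\sigma_+$, and $w$ is continuous on $\bar S$ by Theorem \ref{thm:dg}. We use wall boxes and inner boxes,
\[
\begin{aligned}
 &\{|x-x_0|<\lambda,\ 0<t<\rho\}, &\lambda&=\max\{\rho,\rho^3\}, &\rho&\le R,\\
 &\{|x-x_0|<\lambda,\ |t-t_0|<\rho\},\quad &\lambda&=\max\{\rho,t_0\rho^2\},\quad &\rho&\le t_0/2 .
\end{aligned}
\]
Let $O(\rho)$ be the oscillation of $w$ on the box of size $\rho$. Rescaling $x$ by $\lambda$ and $t$ by $\rho$ turns the equation into \eqref{eq:model}, with $\eps=\rho/\lambda$ and $a=b\rho^2/\lambda$. We claim that for some $c\in(0,1)$
\begin{equation}\label{eq:osc}
\begin{aligned}
 O(\rho/8)&\le(1-c)\,O(\rho) &&\text{for inner boxes},\\
 O(\rho/8)&\le(1-c)\,O(\rho)+2\rho/R \quad&&\text{for wall boxes}.
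\end{aligned}
\end{equation}
Note that the oscillation of $g$ on the base of a wall box is at most $2\lambda R^{-3}\le2\rho/R$.

If $\lambda=\rho$, then $\eps=1$ and $0\le a\le3/2$, and \eqref{eq:osc} follows from Theorem \ref{thm:dg}(b). If $\lambda>\rho$, we use Lemma \ref{lem:growth}. On an inner box $a=b/t_0$, and case (i) of that lemma applies to one of the functions
\[
 2(w-\inf w)/O(\rho),\qquad 2(\sup w-w)/O(\rho).
\]
On a wall box, case (ii) applies to $(\sup w-w)/(\sup w-\sup g)$, unless the denominator vanishes. In either event $w\le(1-c)\sup w+c\sup g$ on the smaller box. The same holds for $-w$, and \eqref{eq:osc} follows.

By iteration, $O(\rho)\le C(\rho/R)^\beta$ for wall boxes, with some $\beta\in(0,1)$. If $2t_0\le R$, the inner box of size $t_0/2$ lies in the wall box of size $2t_0$. Otherwise we bound its oscillation by $2\sigma_+$. In both cases, after decreasing $\beta$ if necessary, inner boxes satisfy
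\[
 O(\rho)\le C\Big(\frac{\rho}{t_0}\Big)^\beta\Big(\frac{t_0}{R+t_0}\Big)^\beta=C\Big(\frac{\rho}{R+t_0}\Big)^\beta .
\]
Now let $\rho=|x-x_0|^{1/3}+|t-t_0|$. If $\rho\le t_0/2$, both points lie in the closed inner box of size $\rho$, because $t_0\rho^2\ge\rho^3$. If $t_0/2<\rho\le R/3$, they lie in the closed wall box of size $3\rho$, and $t_0<R$. In the remaining case $\rho\ge(R+t_0)/5$, and \eqref{eq:holder} is trivial.
\end{proof}

We insert \eqref{eq:holder} into \eqref{eq:m} and use that $R+\tau\ge(R+t)\tau/t$ for $\tau\le t$. This gives
\begin{equation}\label{eq:mholder}
 |m(x,t)-m(x_0,t)|\le C\,|x-x_0|^{\beta/3}(R+t)^{-\beta}\qquad\text{on }S .
\end{equation}

\subsection{Regularity of the Streamlines}
If $m$ does not depend on $x$, the solution of \eqref{eq:Y} has $\nabla Y=(0,m^{-1/2})$ and $F=0$. We show that under \eqref{eq:mholder} this remains approximately true, uniformly up to the wall.

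\begin{lemma}\label{lem:stream}
There is $\gamma\in(0,\beta/3]$ such that every solution from Lemma \ref{lem:exist} satisfies
\begin{equation}\label{eq:flat}
 |Y_x|+|Y_t-m^{-1/2}|\le CR^{-\gamma}\qquad\text{a.e. in }S,
\end{equation}
and such that the derivative of $Y(\cdot,0)$ has norm at most $C$ in $C^{0,\gamma}(\R)$.
\end{lemma}
\begin{proof}
Put $U:=(Y_x,F_2)$. We have $F_2=\Phi_{p_2}(Y_x,Y_t)-\Phi_{p_2}(0,m^{-1/2})$ and $\Phi_{p_2p_2}\ge\Lambda^{-1}$, so the left side of \eqref{eq:flat} is at most $C|U|$. To estimate $U$ we now use isotropic wall boxes and inner boxes,
\[
\begin{aligned}
 D_r&=(x_0-r,x_0+r)\times(0,r), &&r\le T,\\
 D_r&=(x_0-r,x_0+r)\times(t_0-r,t_0+r),\quad &&r\le t_0/2,\quad t_0\le T .
\end{aligned}
\]
On inner boxes $t_0/2\le b\le3t_0/2$. Define
\[
 \|f\|_r^2:=\frac{\int_{D_r}b^2|f|^2}{\int_{D_r}b^2},\qquad
 m_0(t):=m(x_0,t),\qquad \mu(r):=r^{\beta/3}(R+r)^{-\beta}.
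\]
By \eqref{eq:mholder}, $\|m-m_0\|_r\le C\mu(r)$ for both kinds of boxes.

\emph{Step 1: The largest wall box.} Let $W:=Y+\int_t^Tm_0^{-1/2}d\tau$. Then
\[
 F=\Phi'(\nabla Y)-\Phi'(\nabla Y-\nabla W)+\tfrac12(m-m_0)e_2 ,
\]
and hence
\begin{equation}\label{eq:mono}
 F\cdot\nabla W\ge c|\nabla W|^2-C|m-m_0|^2,\qquad |F_1|\le\Lambda|\nabla W| .
\end{equation}
We test \eqref{eq:Y} on the whole strip with $\chi W$, where $\chi=\exp(-\eta|x-x_0|/T)$. This is allowed, since we may sum the translates of $\chi W$ over all periods. By \eqref{eq:hardy}, $\int t^2W^2dt\le4T^2\int t^2W_t^2dt$. So the term containing $\chi'$ is at most $C\eta\int t^2\chi|\nabla W|^2$, and it is absorbed for a small fixed $\eta$. Therefore
\[
 \int_St^2\chi|\nabla W|^2\le C\int_St^2\chi|m-m_0|^2\le CT^4\mu(T)^2 .
\]
As $|U|\le C(|\nabla W|+|m-m_0|)$, the largest wall box satisfies $\|U\|_T\le C\mu(T)\le CR^{-2\beta/3}$.

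\emph{Step 2: Decay of the excess.} Let $\mathcal C$ be the space of fields $(c_1,0)$ in the case of wall boxes, and of fields $(c_1,c_2b^{-2})$ in the case of inner boxes, where $c_1,c_2\in\R$. Put
\[
 E(U,r):=\min_{V\in\mathcal C}\|U-V\|_r .
\]
Let $Z$ solve the frozen problem
\[
 \Div(b^2G)=0\ \text{ in }D_r,\qquad G:=\Phi'(\nabla Z)+\tfrac12m_0e_2,\qquad Z=Y\ \text{ on }\partial D_r\setminus\{t=0\},
\]
and put $U^0:=(Z_x,G_2)$. Testing both equations with $Y-Z$ gives
\begin{equation}\label{eq:compare}
 \|U-U^0\|_r\le C\|m-m_0\|_r\le C\mu(r).
\end{equation}
The frozen equation is invariant under translations in $x$. By difference quotients, $\theta:=Z_x$ satisfies $b\nabla\theta\in L^2(D_\rho)$ for $\rho<r$, and
\[
 \partial_xG=B\nabla\theta,\qquad \Div(b^2B\nabla\theta)=0,\qquad B:=\Phi''(\nabla Z).
\]
On an inner box the last equation is uniformly elliptic after division by $t_0^2$. On a wall box, regard $\theta$ as a function of $(x,z)\in\R\times\R^3$ with $t=|z|$, and extend $B$ by the identity in the two angular directions. Then $\theta$ is a local $H^1$-solution of a uniformly elliptic equation in a cylinder in $\R^4$, as one sees by averaging test functions over the spheres $|z|=t$. In both cases Theorem \ref{thm:dg}(a) and Caccioppoli's inequality give
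\begin{equation}\label{eq:theta}
 \rho\|\nabla\theta\|_\rho\le C(\rho/r)^\alpha E(U^0,r)\qquad\text{for }\rho\le r/4 .
\end{equation}

The second component of $U^0$ satisfies
\[
 \partial_x(b^2G_2)=b^2(B\nabla\theta)_2,\qquad \partial_t(b^2G_2)=-b^2(B\nabla\theta)_1 .
\]
On an inner box, Poincar\'e's inequality for $\theta$ and $b^2G_2$ therefore yields
\begin{equation}\label{eq:poinc}
 E(U^0,\rho)\le C\rho\|\nabla\theta\|_\rho .
\end{equation}
On a wall box, $t^2G_2$ has a limit at $t=0$ for almost every $x$, and this limit is zero because $tG_2\in L^2$. So \eqref{eq:hardy} gives
\[
 \int_0^\rho t^2G_2^2\,dt\le4\int_0^\rho t^4|B\nabla\theta|^2\,dt .
\]
Together with Poincar\'e's inequality for $\theta$ in $\R^4$, this proves \eqref{eq:poinc} for wall boxes as well.

Combining \eqref{eq:compare}--\eqref{eq:poinc}, we find $E(U,\kappa r)\le C\kappa^\alpha E(U,r)+C\kappa^{-2}\mu(r)$ for $\kappa\le1/4$. We fix $\kappa$ so small that
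\begin{equation}\label{eq:decay}
 E(U,\kappa r)\le\tfrac12E(U,r)+C\mu(r).
\end{equation}

\emph{Step 3: Summation.} Let $r_j=\kappa^jr_0$. Summing separately over $r_j\le R$ and $r_j>R$ shows that $\sum_j\mu(r_j)\le CR^{-2\beta/3}$, whatever $r_0$ is. By \eqref{eq:decay},
\[
 \sum_{j\ge0}E(U,r_j)\le2\|U\|_{r_0}+CR^{-2\beta/3}.
\]
The minimizers $V_j\in\mathcal C$ satisfy $\sup|V_0|\le C\|U\|_{r_0}$ and $\sup|V_{j+1}-V_j|\le CE(U,r_j)$ on $D_{r_0}$. Hence
\begin{equation}\label{eq:allscales}
 \|U\|_r\le C\big(\|U\|_{r_0}+R^{-2\beta/3}\big)\qquad\text{for all }r\le r_0 .
\end{equation}
Taking $r_0=T$ and using Step 1, we get $\|U\|_r\le CR^{-2\beta/3}$ on every wall box. The inner box of size $t_0/2$ is covered by the wall box of size $\min\{2t_0,T\}$ and its reflection, and their weighted measures are comparable. So \eqref{eq:allscales} with $r_0=t_0/2$ gives the same bound on every inner box. Letting $r\to0$ at Lebesgue points proves \eqref{eq:flat}. In particular $Y$ is Lipschitz on $\bar S$.

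\emph{Step 4: The wall.} Since $\mu(r)\le r^{\beta/3}$, iterating \eqref{eq:decay} from $r=1$ gives $E(U,r)\le Cr^\gamma$ on wall boxes with $r\le1$, for some $\gamma\in(0,\beta/3]$. Let $M_r(x_0)$ be the $t^2$-weighted mean of $Y$ over the wall box $D_r$. Then $M_r'(x_0)$ is the corresponding mean of $Y_x$. Consequently
\[
 |M_r'(x_0)-M_\rho'(x_1)|\le Cr^\gamma\qquad\text{if } r/2\le\rho\le r\le1/2\text{ and }|x_0-x_1|\le r .
\]
Thus $M_r'$ converges uniformly as $r\to0$ to a function with $C^{0,\gamma}$-norm at most $C$. Since $M_r\to Y(\cdot,0)$ uniformly, the proof is complete.
\end{proof}

\subsection{Exact Controllability}
We can now remove both truncations.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Periodic profiles.} Take a solution from Lemma \ref{lem:exist}. By \eqref{eq:flat} we can choose $R_0$ such that $R\ge R_0$ implies
\[
 \nabla Y\in K\qquad\text{and}\qquad Y_t^{-2}\ge\tfrac34m\qquad\text{a.e.}
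\]
Then $\Phi'$ and $A$ agree with $\Phi_0'$ and $A_0$ at $\nabla Y$. The map $(x,t)\mapsto(x,Y(x,t))$ is bi-Lipschitz from $\R\times(0,2T)$ onto $\Omega_H$, where $H:=-Y(\cdot,0)$. Define $\Psi(x,Y(x,t)):=\int_T^tb\,d\tau$. This function is odd in $y$, and $\psi=\Psi+T^2/2$ equals $t^2/2$ in the lower half.

The function $\Div(b^2\Phi'(\nabla Y))=-\frac12(b^2m)_t$ is bounded. Difference quotients therefore give $Y\in H^2_{\rm loc}(\R\times(0,2T))$. Hence $\Psi\in H^2_{\rm loc}(\Omega_H)$, and \eqref{eq:lap} holds almost everywhere. The weak form of \eqref{eq:conv} needs only the bi-Lipschitz change of variables. Using \eqref{eq:m}, we obtain
\[
 \Delta\psi=\max\{w,\wl\}\quad\text{in }\Omega_H\cap\{y<0\},\qquad
 \Delta w=\uu\cdot\nabla w\quad\text{in }\Omega_H .
\]
The odd extension of $\max\{w,\wl\}$ is H\"older continuous, so $\Psi$ and $w$ are of class $C^2$ in $\Omega_H$.

We claim that $w\ge\wl$ in the lower half. This is true on the wall and on the axis. If it fails, then by periodicity $\wl-w$ has a positive interior maximum. At that point $\Delta\psi=\wl$ and
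\[
 \Delta\wl\le\Delta w=\uu\cdot\nabla w=\uu\cdot\nabla\wl=0 .
\]
On the other hand, $\wl=f(\psi)$ with $f(\psi)=\sigma_-(1-(2\psi/T^2)^{1/4})$, so that $f'<0$ and $f''=3|f'|/(4\psi)$. By \eqref{eq:u}, $|\uu|^2\ge2\psi Y_t^{-2}\ge\frac32\psi m$. Since $m\ge\wl$ and $m>0$,
\[
 \Delta\wl=f''|\uu|^2+f'\Delta\psi\ge|f'|\big(\tfrac98m-\wl\big)>0 .
\]
This contradiction proves the claim. Thus $\Psi$ and $\omega:=-w$ solve the two differential equations in \eqref{eq:ns}, and they are smooth in $\Omega_H$.

The quantity $d:=H(x)-|y|$ is comparable to $b(t)$. So \eqref{eq:u} and Lemmas \ref{lem:vort} and \ref{lem:stream} give
\begin{equation}\label{eq:bounds}
\begin{gathered}
 C^{-1}T\le H\le CT,\qquad |H'|\le CR^{-\gamma},\qquad \|H'\|_{C^{0,\gamma}}+\|\omega\|_{C^{0,\gamma}}\le C,\\
 C^{-1}d\le u_1\le Cd,\qquad |u_2|\le CR^{-\gamma}u_1,\qquad |\omega|\le\sigma_+ .
\end{gathered}
\end{equation}
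In particular the no-slip condition holds. By construction $\Psi=\pm T^2/2$ and $\omega=\pm\sigma$ on $\Gamma_H^\pm$.

\emph{Step 2: General profiles.} Choose periodic functions $\sigma_n$ which agree with $\sigma$ on $[-n,n]$ and have the same bounds and Lipschitz constant, for example by even reflection. The corresponding solutions satisfy \eqref{eq:bounds} uniformly in $n$. By the Arzel\`a--Ascoli theorem and interior elliptic estimates, along a subsequence $H_n\to H$ in $C^1_{\rm loc}(\R)$ and $\Psi_n\to\Psi$ in $C^\infty_{\rm loc}(\Omega_H)$. The equations and \eqref{eq:bounds} pass to the limit. So do the boundary values, because \eqref{eq:bounds} controls the rate at which they are attained.

\emph{Step 3: Regularity at the wall.} The velocity vanishes continuously on the $C^{1,\gamma}$ walls, and
\[
 \Delta u_1=-\partial_2\omega,\qquad \Delta u_2=\partial_1\omega .
\]
Theorem \ref{thm:schauder}(a) gives $\uu\in C^{1,\gamma}$ up to the wall. Hence $\Psi\in C^2(\bar\Omega_H)$ is a symmetric flow.

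Let $\sigma$ be smooth, and suppose that $H$ and $\uu$ are locally of class $C^{k,\gamma}$ for some $k\ge1$. Since $\Delta\omega=\partial_1(u_1\omega)+\partial_2(u_2\omega)$, Theorem \ref{thm:schauder}(a) gives $\omega\in C^{k,\gamma}$. Near a wall point let $h$ be a positive harmonic function which vanishes on the wall. By Theorem \ref{thm:schauder}(b), $u_1/h$ and $u_2/h$ are of class $C^{k,\gamma}$. The first quotient is bounded away from zero, since $u_1\ge C^{-1}d$ and $h$ is Lipschitz. The upper wall is a limit of streamlines, so $H'$ is the boundary value of $u_2/u_1$. Hence $H\in C^{k+1,\gamma}$, and then $\uu\in C^{k+1,\gamma}$ by part (a). Smoothness follows by induction.

Returning to the original units, in which $T\sqrt\nu=\sqrt Q$, completes the proof.
\end{proof}

\section{Size of the Deformation}\label{sec:size}

\subsection{Problem Statement}
Theorem \ref{thm:main} bounds the slope of the wall. We now compare the wall itself with a straight one. Recall that Poiseuille flow with flux $Q$ in the channel $|y|<H_0$ has wall shear stress $3Q/(2H_0^2)$.

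\begin{theorem}\label{thm:size}
Fix $Q>0$ and a bounded Lipschitz profile $\sigma$ with positive infimum. For small $\nu$, the walls $H_\nu$ of Theorem \ref{thm:main} can be chosen such that the following holds.
\begin{enumerate}
\item[(a)] If $\sigma$ equals a constant $\sigma_0=3Q/(2H_0^2)$ outside a bounded interval, then
\[
 \|H_\nu-H_0\|_{C^1(\R)}\to0\qquad\text{as }\nu\to0 .
\]
\item[(b)] If $\sigma$ has period $\ell_0$, then so does $H_\nu$. If $\bar H_\nu$ denotes its mean, then
\[
 \|H_\nu-\bar H_\nu\|_{L^2(0,\ell_0)}\le C\nu^{1/3},
\]
with $C$ independent of $\nu$.
\end{enumerate}
\end{theorem}

In the proofs we keep the units and notation of Section \ref{sec:ns}, so $T\asymp\nu^{-1/2}$ and $R\asymp\nu^{-1/6}$. Constants may now depend on $\sigma$ and $Q$, and integrals extend over one period. Since $w\ge\wl$, the function $m$ is the mean of $w$ with respect to $d\psi=t\,dt$.

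\subsection{Localized Profiles}
Here we compare the vorticity with that of a family of Poiseuille flows.

\begin{proof}[Proof of Theorem \ref{thm:size}(a)]
The slope tends to zero by Theorem \ref{thm:main}, so we only need uniform convergence. For large $n$ we take $\sigma_n$ to be the $2n$-periodic extension of $\sigma|_{[-n,n]}$. It suffices to estimate the corresponding solutions uniformly for $2n\ge T^3$. Below, $o(1)$ refers to $\nu\to0$ and is uniform in $n$ and $x$.

Write $w=w^0+w^1$, where $w^0$ and $w^1$ solve the linear problem \eqref{eq:w} with wall data $\sigma_0$ and $\sigma_n-\sigma_0$. Split $m=m^0+m^1$ accordingly. Lemma \ref{lem:vort}, with $T$ in place of $R$, gives
\begin{equation}\label{eq:w0}
 |w^0-\sigma_0|\le C(t/T)^\beta .
\end{equation}
The function $g:=(\sigma_n-\sigma_0)(1-t/R)_+$ is supported in a set of measure at most $CR^4$, and $|g_x|\le R^{-3}$, $|g_t|\le C/R$. Testing the equation for $w^1$ with $w^1-g$ gives
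\[
 \int|\nabla w^1|^2\le C\int\big(|\nabla g|^2+t|g_x|\big)\le CR^2,
 \qquad\text{hence}\qquad \int|w^1|^2\le CT^2R^2=o(T^4).
\]
Fix $\kappa\in(0,1)$. If $|w^1|\ge\eta>0$ at a point with $t\ge\kappa T$, then by \eqref{eq:holder} we have $|w^1|\ge\eta/2$ on a set of measure $c(\eta,\kappa)T^4$ within one period. Hence $w^1=o(1)$ on $t\ge\kappa T$. As $\kappa$ is arbitrary and $w^1$ is bounded, the same holds for $m^1$. With \eqref{eq:u} and \eqref{eq:flat} we get
\begin{equation}\label{eq:core}
 w=w^0+o(1),\qquad \frac{|\uu|^2}{2\psi}=m^0+o(1)\qquad\text{for }t\ge\kappa T .
\end{equation}

The Poiseuille vorticity with wall value $1$ is the decreasing function $P(\psi)\in[0,1]$ defined by $2\psi/T^2=1-\frac32P+\frac12P^3$. Its mean $m_P$ over $(0,\psi)$ satisfies
\[
 2\psi\,m_P=\tfrac38T^2(1-P^2)^2,\qquad 2\psi\,m_PP''=|P'|P .
\]
Therefore
\begin{equation}\label{eq:LapP}
 \Delta P(\psi)=|P'|\left(\frac{P}{m_P}\,\frac{|\uu|^2}{2\psi}-w\right).
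\end{equation}
Both $P$ and $m_P$ depend only on $t/T$, and $P/m_P\le1-c(\kappa)$ for $t\ge\kappa T$.

Let $0<\eta<\sigma_0$. By \eqref{eq:w0} we can fix $\kappa$ such that $|w^0-\sigma_0P|\le\eta$ for $t\le\kappa T$. The maximum $\lambda>0$ of $(w^0-\eta)/P$ is attained at a point with $t<T$. Suppose that $\lambda>\sigma_0$. Then $t>\kappa T$ at this point, and $\lambda P+\eta$ touches $w^0$ from above there. Hence
\[
 \lambda\Delta P\ge\Delta w^0=\uu\cdot\nabla w^0=\lambda\,\uu\cdot\nabla P=0 .
\]
Averaging the inequality $w^0\le\lambda P+\eta$ gives $m^0\le\lambda m_P+\eta$. So \eqref{eq:core} and \eqref{eq:LapP} imply
\[
 0\le\frac P{m_P}(\lambda m_P+\eta)-(\lambda P+\eta)+o(1)\le-c(\kappa)\eta+o(1),
\]
which is false for small $\nu$. Thus $w^0\le\sigma_0P+\eta$. The same argument at the minimum of $(w^0+\eta)/P$, with all inequalities reversed, gives $w^0\ge\sigma_0P-\eta$.

It follows that $m=\sigma_0m_P+o(1)$ on $t\ge\kappa T$, for every $\kappa$. By \eqref{eq:flat},
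\[
 \frac HT=\frac1T\int_0^TY_t\,dt=\frac1T\int_0^T(\sigma_0m_P)^{-1/2}dt+o(1)=\sqrt{\frac3{2\sigma_0}}+o(1).
\]
In the original units this says that $H_\nu=H_0+o(1)$.
\end{proof}

\subsection{Periodic Profiles}
Now the period is $\ell=\ell_0/\sqrt\nu$. The rate in part (b) comes from a Rellich identity whose multiplier is chosen so that the velocity gradient enters only through the bounded vorticity.

\begin{lemma}\label{lem:rellich}
The periodic flows constructed in the proof of Theorem \ref{thm:main} satisfy
\[
 \int_{\{r<t<T\}}w_x^2\,dx\,dt\le C\ell\,r^{-5}\qquad\text{for }0<r<T .
\]
\end{lemma}
\begin{proof}
Test \eqref{eq:w} with $w$ times the square of a cutoff in $t$ which rises from $0$ at $r/4$ to $1$ at $r/2$. The convection term vanishes by periodicity, so
\begin{equation}\label{eq:cacc}
 \int_{\{r/2<t<T\}}|\nabla w|^2\le C\ell/r .
\end{equation}

Next we work in the lower half of the physical channel. Let $w_s$ be the derivative of $w$ in the direction $\uu/|\uu|$, and $w_n$ the derivative in that direction rotated by $\pi/2$. Let $\zeta(\psi)$ be a smooth cutoff with $\zeta=0$ for $t\le r/2$, $\zeta=1$ for $t\ge r$, and $|\zeta'|\le Cr^{-2}$. Put $\chi=\zeta^2$ and $\mathbf a=\chi\uu/|\uu|^2$. With $\bar\partial=\frac12(\partial_1+i\partial_2)$ we have
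\[
 a_1+ia_2=\frac{\chi}{u_1-iu_2},\qquad \bar\partial(u_1-iu_2)=\tfrac i2w,\qquad \bar\partial\psi=\tfrac i2(u_1+iu_2).
\]
Multiply $\uu\cdot\nabla w=\Delta w$ by $a_1\partial_1w+a_2\partial_2w$ and integrate by parts. No boundary term arises on the axis, where $\mathbf a$ is tangential and $w=0$. We obtain
\[
 \int\chi w_s^2
 =-\operatorname{Re}\int\bar\partial(a_1+ia_2)\,(\partial_1w-i\partial_2w)^2
 =\int\Big(\frac{\chi w}{|\uu|^2}-\chi'\Big)w_sw_n .
\]
Since $|\uu|\ge ct$, the bracket is bounded by $C\zeta r^{-2}$. The Cauchy--Schwarz inequality and \eqref{eq:cacc} give $\int\zeta^2w_s^2\le Cr^{-4}\ell/r$. The claim follows, because $w_x=(1+Y_x^2)^{1/2}w_s$ and the change of variables is uniformly bi-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}(b)]
Let a bar denote the mean in $x$, and let $\delta:=\ell^{1/3}$. For small $\nu$ we have $\delta<T$. On $t<\delta$ we use that $w$ is bounded. On the layers $2^j\delta<t<2^{j+1}\delta$ we use Lemma \ref{lem:rellich} and Poincar\'e's inequality in $x$. This gives
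\[
 \int t^2|w-\bar w|^2\le C\ell\delta^3+C\sum_{j\ge0}\ell^3(2^j\delta)^{-3}\le C\ell^2 .
\]
By \eqref{eq:hardy}, the same bound holds for $\int t^2|m-\bar m|^2$. Put $W:=Y+\int_t^T\bar m^{-1/2}d\tau$. Inequality \eqref{eq:mono} holds with $\bar m$ in place of $m_0$, so testing \eqref{eq:Y} with $W$ yields $\int t^2|\nabla W|^2\le C\ell^2$. As $W_t$ is bounded and $W(x,T)=0$,
\[
 |W(x,0)|\le C\delta+\delta^{-1/2}\Big(\int_\delta^Tt^2W_t^2\,dt\Big)^{1/2}.
\]
Hence the mean of $W(\cdot,0)^2$ is at most $C\delta^2+C\ell/\delta\le C\delta^2$. The function $W(\cdot,0)$ differs from $-H$ by a constant. In the original units the length $\delta$ becomes $\delta\sqrt\nu=(\ell_0\nu)^{1/3}$, which proves the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}
For symmetric plane channels with given flux, every bounded Lipschitz profile with positive infimum is the wall shear stress of a steady Navier--Stokes flow at all sufficiently small viscosities. In this setting the large range suggested by the linear theory of \cite{LPF} is thus a property of the nonlinear operator, with exact attainment and without exceptional directions. For localized and for periodic profiles the necessary deformation vanishes with the viscosity.

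The viscosity threshold depends on the bounds and the Lipschitz constant of the profile. The proof does not cover profiles which vanish or change sign, different profiles on the two walls, or a fixed inflow boundary. We also do not claim that the channel or the flow is unique, that the flow is stable in time, or that the rate $\nu^{1/3}$ is optimal, although it matches the prediction of \cite{Smith}.

\appendix
\section{A Uniform Growth Lemma}\label{app:growth}
Let $0<\eps\le1$ and $\nabla_\eps:=(\eps\partial_x,\partial_s)$. Let $A$ be a measurable symmetric matrix field with $\Lambda^{-1}\le A\le\Lambda$. We consider
\begin{equation}\label{eq:model}
 a(s)\,h_x=\nabla_\eps\cdot(A\nabla_\eps h)\qquad\text{in }D:=(-1,1)\times I .
\end{equation}
All constants in this appendix depend only on $\Lambda$, and in particular not on $\eps$.

\begin{lemma}\label{lem:growth}
Let $h\in H^1(D)\cap C(\bar D)$ be a nonnegative weak solution of \eqref{eq:model}. Assume one of the following.
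\begin{enumerate}
\item[(i)] $I=(-1,1)$, $\frac12\le a\le\frac32$, $|a'|\le1$, and $h\ge1$ on at least half of $D^-:=(-\frac34,-\frac12)\times(-\frac12,\frac12)$.
\item[(ii)] $I=(0,1)$, $a(s)=s$, and $h\ge1$ on $\{s=0\}$.
\end{enumerate}
Then $h\ge c>0$ in $\frac14D$.
\end{lemma}
\begin{proof}
For $N\ge1$ let
\[
 v:=\frac1N\Big(\log\frac1{h+e^{-N}}\Big)_+ .
\]
Then $0\le v\le1$, and $v=0$ where $h\ge1$. As a convex function of $h$, it is a subsolution of \eqref{eq:model}. We show that $v\le\frac12$ in $\frac14D$ for a large fixed $N$, which gives $h\ge e^{-N/2}-e^{-N}$. Cutoff functions $\chi$ below vanish near $\partial D$, except on the side $s=0$ in case (ii).

\emph{Step 1: The gradient of $v$ is small.} Let $q(h):=((h+e^{-N})^{-1}-1)_+$ and test \eqref{eq:model} with $\chi^2q(h)$. Since $0\le\int_h^\infty q\le N$, integration by parts in $x$ bounds the convection term by $CN$. Moreover $q(h)|\nabla_\eps h|\le N|\nabla_\eps v|$, and $q'(h)A\nabla_\eps h\cdot\nabla_\eps h=-N^2A\nabla_\eps v\cdot\nabla_\eps v$. Young's inequality gives
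\begin{equation}\label{eq:log}
 \int_{\frac34D}|\nabla_\eps v|^2\le C/N .
\end{equation}

\emph{Step 2: The function $v$ is small in $L^2$.} We claim that
\begin{equation}\label{eq:L2}
 \int_{\frac12D}v^2\le C/N .
\end{equation}
In case (ii) this follows from \eqref{eq:log}, because $v(x,0)=0$. In case (i) take a bump function $\phi\ge0$ supported in $(-\frac12,\frac12)$ with $\int a\phi\,ds=1$, and set
\[
 \bar v(x):=\int av\phi\,ds,\qquad j(x):=\eps\int(A\nabla_\eps v)_1\phi\,ds .
\]
By \eqref{eq:log} and Poincar\'e's inequality in $s$, both $v-\bar v$ and $j$ have $L^2$-norm at most $CN^{-1/2}$ on $(-\frac34,\frac34)\times(-\frac12,\frac12)$. Since $v$ vanishes on half of $D^-$, we have $\bar v-j\le CN^{-1/2}$ on a subset of $(-\frac34,-\frac12)$ of positive measure. The subsolution property gives
\[
 (\bar v-j)'\le-\int(A\nabla_\eps v)_2\phi'\,ds
\]
in distributions, and the right side has $L^1$-norm at most $CN^{-1/2}$ on $(-\frac34,\frac34)$. Hence $0\le\bar v\le j+CN^{-1/2}$ almost everywhere on $(-\frac12,\frac12)$, and \eqref{eq:L2} follows.

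\emph{Step 3: A gain of integrability.} For $k\ge0$ put
\[
 v_k:=(v-k)_+,\qquad f:=\chi v_k,\qquad J:=\int v_k^2\,(\chi^2+\chi_x^2+\chi_s^2),
\]
and extend $f$ by zero in $x$. Testing with $\chi^2v_k$ gives
\begin{equation}\label{eq:energy}
 \int\big(\chi^2|\nabla_\eps v_k|^2+|\nabla_\eps f|^2\big)\le CJ .
\end{equation}
Fix $x_1$, and let $\zeta(x)$ be the continuous function which falls linearly from $1$ to $0$ across the slab $\Sigma=\{x_1<x<x_1+\eps^2\}$ and is constant on either side. Testing with $a\zeta\chi^2v_k$ and using \eqref{eq:energy}, we find
\[
 \frac1{2\eps^2}\int_\Sigma a^2f^2\le CJ+\frac C\eps\int_\Sigma\chi|\nabla_\eps v_k|\,af
 \le CJ+\frac1{4\eps^2}\int_\Sigma a^2f^2 .
\]
So the mean of $\|af(x,\cdot)\|^2_{L^2(I)}$ over the slab is at most $CJ$. For $x$ in the slab we also have $\|f(x,\cdot)-f(x_1,\cdot)\|_{L^2(I)}^2\le\eps^2\int f_x^2\le CJ$. Since $x_1$ is arbitrary,
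\[
 \sup_x\|af(x,\cdot)\|_{L^2(I)}^2\le CJ .
\]
In both cases $f$ vanishes at the lower end of $I$, so that $f(x,s)^2\le Ca(s)\|f_s(x,\cdot)\|^2_{L^2(I)}$. Therefore
\begin{equation}\label{eq:L3}
 \int f^3\le C\,\sup_x\|af(x,\cdot)\|_{L^2(I)}\int f_s^2\le CJ^{3/2}.
\end{equation}

\emph{Step 4: Iteration.} Let
\[
 D_n:=(\tfrac14+2^{-n-2})D,\qquad k_n:=\tfrac12(1-2^{-n}),\qquad e_n:=\int_{D_n}v_{k_n}^2 .
\]
Apply \eqref{eq:L3} with $k=k_{n+1}$ and a cutoff between $D_{n+1}$ and $D_n$. The inequalities of H\"older and Chebyshev give
\[
 e_{n+1}\le\|f\|_{L^3}^2\,|D_n\cap\{v>k_{n+1}\}|^{1/3}\le C^{n+1}e_n^{4/3}.
\]
By \eqref{eq:L2}, $e_0\le C/N$. Hence $e_n\to0$ if $N$ is large, and $v\le\frac12$ in $\frac14D$.
\end{proof}

\section{Known Results on Elliptic Equations}\label{app:classical}
We use Hardy's inequality in the two forms
\begin{equation}\label{eq:hardy}
 \int_0^Tf^2\,dt\le4\int_0^Tt^2f'^2\,dt\quad\text{if }f(T)=0,\qquad
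 \int_0^r\Big(\frac1t\int_0^tf\,d\tau\Big)^2dt\le4\int_0^rf^2\,dt .
\end{equation}

\begin{theorem}[De Giorgi--Nash--Moser, see {\cite[Chapter 8]{GT}}]\label{thm:dg}
Let $B$ be a measurable symmetric matrix field with $\Lambda^{-1}\le B\le\Lambda$.
\begin{enumerate}
\item[(a)] There is $\alpha=\alpha(n,\Lambda)>0$ such that weak solutions of $\Div(B\nabla v)=0$ in a domain $D\subset\R^n$ satisfy $\|v\|_{C^{0,\alpha}(D')}\le C\|v\|_{L^2(D)}$ for $D'\Subset D$, with $C=C(\Lambda,D',D)$.
\item[(b)] Let $v\in H^1(D)$ solve $a\,v_x=\Div(B\nabla v)$ with $|a|\le M$. If $D=(-1,1)^2$, then $v$ is continuous in $D$ and $\osc_{D/8}v\le(1-c)\osc_Dv$, with $c=c(\Lambda,M)>0$. If $D=(-1,1)\times(0,1)$ and $v$ has Lipschitz boundary values $g$ on the base, then $v$ is continuous up to the base and $\osc_{D/8}v\le(1-c)\osc_Dv+\osc g$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Boundary Regularity]\label{thm:schauder}
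Let $k\ge1$ and $0<\gamma<1$. Let $\Gamma$ be a boundary portion of class $C^{k,\gamma}$ of a domain, and let $v$ be smooth in the domain and continuous up to $\Gamma$. The following statements hold locally up to $\Gamma$.
\begin{enumerate}
\item[(a)] If $\Delta v=\partial_1f_1+\partial_2f_2$ with $f_i\in C^{k-1,\gamma}$, and $v|_\Gamma\in C^{k,\gamma}$, then $v\in C^{k,\gamma}$ \cite[Chapter 6 and Section 8.11]{GT}.
\item[(b)] If $\Delta v\in C^{k-1,\gamma}$ and $v|_\Gamma=0$, and $h$ is a positive harmonic function which vanishes continuously on $\Gamma$, then $v/h\in C^{k,\gamma}$ \cite[Theorems 2.4 and 3.1]{DS}.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{Aud} A. Audrito, \emph{On the existence and H\"older regularity of solutions to some nonlinear Cauchy--Neumann problems}, arXiv:2107.03308.
\bibitem{BP} M. Butterweck and J. Pozorski, \emph{Inverse method for viscous flow design using stream-function coordinates}, Acta Mech. 224 (2013).
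\bibitem{CZ} D. Chenais and E. Zuazua, \emph{Controllability of an elliptic equation and its finite difference approximation by the shape of the domain}, Numer. Math. 95 (2003).
\bibitem{DS} D. De Silva and O. Savin, \emph{A note on higher regularity boundary Harnack inequality}, arXiv:1403.2588.
\bibitem{DK} H. Dong and S. Kim, \emph{Partial Schauder estimates for second-order elliptic and parabolic equations}, Calc. Var. Partial Differential Equations 40 (2011).
\bibitem{GZ} C. Gao and L. Zhang, \emph{On the steady Prandtl boundary layer expansions}, arXiv:2001.10700.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{GI} Y. Guo and S. Iyer, \emph{Validity of steady Prandtl layer expansions}, arXiv:1805.05891.
\bibitem{GY} Y. Guo and Z. Yang, \emph{Small scales in inviscid limits of steady fluids}, arXiv:2409.09604.
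\bibitem{KC} H. B. Keller and T. Cebeci, \emph{An inverse problem in boundary-layer flows: numerical determination of pressure gradient for a given wall shear}, J. Comput. Phys. 10 (1972).
\bibitem{LF} C. Leith\"auser and R. Fe{\ss}ler, \emph{Characterizing the image space of a shape-dependent operator for a potential flow problem}, Appl. Math. Lett. 25 (2012).
\bibitem{LPF} C. Leith\"auser, R. Pinnau and R. Fe{\ss}ler, \emph{Approximate controllability of linearized shape-dependent operators for flow problems}, arXiv preprint, December 2014.
\bibitem{LPF2} C. Leith\"auser, R. Pinnau and R. Fe{\ss}ler, \emph{A numerical approach to shape optimization with state constraints}, arXiv:1412.4350.
\bibitem{Moser} J. Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. 17 (1964).
\bibitem{Rich} S. Richardson, \emph{Optimum profiles in two-dimensional Stokes flow}, Proc. R. Soc. Lond. A 450 (1995), 603--622.
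\bibitem{Shiff} M. Shiffman, \emph{On the existence of subsonic flows of a compressible fluid}, J. Rational Mech. Anal. 1 (1952).
\bibitem{Smith} F. T. Smith, \emph{Flow through constricted or dilated pipes and channels: Part 1}, Quart. J. Mech. Appl. Math. 29 (1976).
\bibitem{Stanitz} J. D. Stanitz, \emph{Design of two-dimensional channels with prescribed velocity distributions along the channel walls}, NACA Report 1115, 1953.
\end{thebibliography}

\end{document}
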